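# SHARP BANDWIDTH CONDITIONS IN THE LAW OF THE LOGARITHM FOR THE RIEMANN-SUM QUANTILE DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

The kernel quantile density estimator for right-censored data has an integral form and a Riemann-sum form. We determine the bandwidths for which the sum can obey the law of the logarithm. Kernels are compactly supported, the quantile density is positive and Lipschitz, and the bandwidths satisfy Stute's conditions. For Lipschitz censoring distributions, a suitable kernel exists if and only if $\sum 1/(n^2h_n)<\infty$; otherwise the estimator is almost surely unbounded for every kernel. For the class of censoring distributions that are Lipschitz of order $\beta<1$, the criterion is $nh_n^{3-2\beta}\log h_n^{-1}\to\infty$. For kernels proportional to $(1-x^2)_+^p$, $p\ge1$, and censoring densities bounded away from zero and infinity, we find the exact almost sure size of the maximal deviation.

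## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. lifetimes with distribution function $F$, quantile function $Q$ and quantile density $q=Q'$. Let $Y_1,Y_2,\dots$ be an independent i.i.d. sequence of censoring times with distribution function $G$; the uncensored case $G\equiv0$ is allowed. One observes $T_i=\min(X_i,Y_i)$ and $\delta_i=I_{(X_i\le Y_i)}$ for $i\le n$. Put $H=1-(1-F)(1-G)$ and $g=1-G\circ Q$.

Let $\widehat F_n$ be the Kaplan–Meier estimator and $\widehat Q_n$ its quantile function. Denote the ordered uncensored observations by $\xi_1<\xi_2<\cdots$, and put $u_0=0$, $u_j=\widehat F_n(\xi_j)$ and $s_j=u_j-u_{j-1}$. For a kernel $K$ and a bandwidth $h=h_n$, Xiang (1994) considered

$$\widehat q_n^*(t)=-\frac1{h^2}\int_0^1\widehat Q_n(u)K'\Big(\frac{u-t}h\Big)du,\qquad 
\widehat q_n(t)=-\frac1{h^2}\sum_j\xi_js_jK'\Big(\frac{u_j-t}h\Big).\tag{1.1}$$

The first estimator goes back to Parzen (1979). The second is the derivative of the quantile estimator of Yang (1985) and Padgett (1986). For a compact interval $J\subset(0,1)$ of positive length, let

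$$\bar q_n(t)=\int K(x)q(t+hx)\,dx,\qquad D_n=\sup_{t\in J}\frac{\sqrt{g(t)}\,|\widehat q_n(t)-\bar q_n(t)|}{q(t)}.$$

The law of the logarithm for $\widehat q_n$ is the statement

$$\lim_{n\to\infty}\sqrt{\frac{nh_n}{\log h_n^{-1}}}\;D_n=\sigma:=\Big(2\int K^2\Big)^{1/2}\quad\text{a.s.}\tag{1.2}$$

Xiang gave this law for both estimators, with $G$ Lipschitz of order $\frac12$. His Theorem 2.2 requires a Lipschitz $K'$ and bandwidths above roughly $n^{-1/3}$. His Theorem 2.3, stated without proof, requires a twice differentiable $Q$, a kernel in $C^1$ and $nh_n^2/\log n\to\infty$.

Zhou and Yip (1999) obtained laws of the logarithm for truncated and censored data, and Franguridi (2022) treated the uncensored integral form up to the boundary. Functional laws valid down to $nh_n/\log n\to\infty$ are known for increments of the quantile process [Deheuvels and Mason (1992), Viallon (2007)] and of the Kaplan–Meier process [Deheuvels and Einmahl (2000)]. Where sums are compared with integrals, as in Sheather and Marron (1990) or Jacobsen and Neumeyer (2026), conditions are imposed under which the difference is negligible. We know of no published necessary condition for (1.2).

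We ask how small the bandwidth of $\widehat q_n$ may be if the kernel is chosen as favorably as possible. For Lipschitz $q$ and $G$ the answer is a series test, which comes from the uncertainty principle for compactly supported functions. For example, let

$$h_n=n^{-1}\log n\,(\log\log n)^\gamma,\qquad\gamma>0.$$

Then $\widehat q_n^*$ obeys the law for every $\gamma$. With a suitable kernel, so does $\widehat q_n$ if $\gamma>1$. If $\gamma\le1$, then for every kernel and every $\eta>0$, almost surely, $\sup_J|\widehat q_n|>n^{1-\eta}$ infinitely often. We also find the sharp condition for rougher $G$, and exact asymptotics for the classical kernels. The latter show that the assertion about $\widehat q_n$ in Xiang's Theorem 2.3 is false as stated.

A *kernel* is an even continuous function that vanishes outside $(-1,1)$, integrates to 1 and has a $C^1$ restriction to $[-1,1]$. It does not depend on $n$. At $\pm1$, $K'$ denotes the mean of the one-sided derivatives. Throughout, the bandwidths satisfy Stute's conditions

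$$h_n\downarrow0,\qquad nh_n\uparrow\infty,\qquad\frac{\log h_n^{-1}}{nh_n}\to0,\qquad\frac{\log h_n^{-1}}{\log\log n}\to\infty.\tag{1.3}$$

Fix $\varepsilon>0$ such that the closed $\varepsilon$-neighborhood $J_\varepsilon$ of $J$ lies in $(0,1)$. For $0<\beta\le1$, let $\mathcal M_\beta$ be the class of pairs of continuous $F$ and $G$ such that, on $J_\varepsilon$, $q$ is positive and Lipschitz and $g$ is positive and Lipschitz of order $\beta$.

We write $\widehat K(\omega)=\int K(x)e^{-\mathrm i\omega x}dx$ and

$$k=k_n=nh_n,\qquad a_n=\Big(\frac{\log h^{-1}}k\Big)^{1/2},\qquad e_n=\Big(\frac{\log\log n}n\Big)^{1/2}.$$

By (1.3), $a_n\to0$, and both $e_n$ and $1/k$ are $o(a_n)$.

Section 2 contains the necessary and sufficient conditions. Section 3 treats the classical kernels and Section 4 the higher derivatives.

## 2. Main results

Censoring makes the mesh $\{u_j\}$ irregular, but its steps never decrease. We begin with a deterministic lemma on such meshes.

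**LEMMA 2.1.** *Let $-M\le y_0<\dots<y_N\le M$ have nondecreasing steps $d_j=y_j-y_{j-1}$. Let $\phi$ be absolutely continuous on $\mathbb R$ and supported in $[y_0,y_N]$, with $\phi'$ of bounded variation. Then*

$$\sum_{j=1}^Nd_j\phi(y_j)=d_1\sum_{m\in\mathbb Z}\phi(y_0+md_1)+\Delta,\qquad|\Delta|\le C(d_N-d_1),\tag{2.1}$$

*where $C$ depends only on $M$ and the variation of $\phi'$. If $\phi\in C^3(\mathbb R)$, then*

$$\Delta=-\frac12\sum_{j=1}^{N-1}(d_{j+1}-d_j)\phi(y_j)+O\big(d_N(d_N-d_1)\big),\tag{2.2}$$

*with a constant depending only on $M$ and the $C^3$ norm of $\phi$.*

PROOF. Put $S_j(d)=d\sum_{m\ge1}\phi(y_j+md)$. Then $d_j\phi(y_j)=S_{j-1}(d_j)-S_j(d_j)$ and $S_N=0$, while $S_0(d_1)$ is the lattice sum in (2.1). Hence

$$\Delta=\sum_{j=1}^{N-1}\big(S_j(d_{j+1})-S_j(d_j)\big).$$

With $\psi(x)=x\phi(y_j+x)$, we have $S_j'(d)=\sum_{m\ge1}\psi'(md)$ for almost every $d$. Since $\int_0^\infty\psi'=0$, this sum is bounded in absolute value by the variation of $\psi'$, which gives (2.1). If $\phi\in C^3$, the trapezoidal rule gives $S_j'(d)=-\frac12\psi'(0)+O(d)$, and $\psi'(0)=\phi(y_j)$. □

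The principal theorem is the following test.

**THEOREM 2.2.** *Assume* (1.3).

(i) *If*

$$\sum_n\frac1{n^2h_n}<\infty,\tag{2.3}$$

*then there is a kernel $K\in C^\infty(\mathbb R)$ such that, for every $(F,G)\in\mathcal M_1$, $\sup_J|\widehat q_n-\widehat q_n^*|=O(1/(nh_n))$ a.s. and* (1.2) *holds. The kernel can be taken nonnegative, or else of any prescribed even order.*

(ii) *If* (2.3) *fails, then for every kernel and every $(F,G)\in\mathcal M_1$,*

$$\limsup_{n\to\infty}\frac{\log\sup_{t\in J}|\widehat q_n(t)|}{\log n}=1\quad\text{a.s.}\tag{2.4}$$

For rougher censoring distributions the threshold is a power of $n$, up to a logarithm.

**THEOREM 2.3.** *Assume* (1.3) *and let $0<\beta<1$. If*

$$nh_n^{3-2\beta}\log h_n^{-1}\to\infty,\tag{2.5}$$

*then* (1.2) *holds for every kernel in $C^\infty(\mathbb R)$ and every $(F,G)\in\mathcal M_\beta$. If* (2.5) *fails, then for every kernel there is a pair in $\mathcal M_\beta$ for which* (1.2) *fails.*

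For Xiang's exponent $\beta=\frac12$, the exact condition is thus $nh_n^2\log h_n^{-1}\to\infty$.

We use three known probabilistic results. First, if $F$ and $G$ are continuous and $H(T)<1$, then by Földes and Rejtö (1981),

$$\sup_{x\le T}|\widehat F_n(x)-F(x)|=O(e_n)\quad\text{a.s.}\tag{2.6}$$

The empirical distribution function of the $T_i$ converges to $H$ at the same rate.

Second, if $P_n$ is the empirical measure of a sample from a continuous law $P$ on the line, then under (1.3), uniformly over intervals $I$,

$$|P_n(I)-P(I)|=O\big(a_n\max(h,P(I))\big)\quad\text{a.s.}\tag{2.7}$$

For $P(I)\le h$ this is the oscillation theorem of Stute (1982a). The general case follows by subdivision.

For the third result, put $Z_i=F(T_i)$ if $\delta_i=1$ and $Z_i=1+H(T_i)$ otherwise. The $Z_i$ have a density, which equals $g$ on $(0,1)$. Let $A$ and $A_n$ be their true and empirical distribution functions, let $\alpha_n=A_n-A$, and put

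$$E_n(\tau)=\frac1h\int K\Big(\frac{v-\tau}h\Big)d\alpha_n(v).$$

For any compactly supported $K$ of bounded variation, and any compact interval $I$ of positive length interior to $J_\varepsilon$, the law of Stute (1982b) [see also Deheuvels and Mason (1992)] gives, under (1.3),

$$\lim_{n\to\infty}\ \sup_{\tau\in I}\frac{|E_n(\tau)|}{a_n\sqrt{g(\tau)}}=\sigma\quad\text{a.s.}\tag{2.8}$$

From now on we work on an event of probability 1 on which (2.6)–(2.8) hold, and $n$ is large. Put $z_j=F(\xi_j)$, $U_n=\widehat F_n\circ Q$ and

$$R_n(t)=-\frac1{h^2}\sum_js_jK'\Big(\frac{u_j-t}h\Big).$$

Let $M$ be a large fixed constant. Call $t\in J$ and $\tau\in J_\varepsilon$ *matched* if $|U_n(\tau)-t|\le M/n$.

**LEMMA 2.4.** *Let $(F,G)\in\mathcal M_\beta$, $0<\beta\le1$, and let $K$ be a kernel. The following estimates hold uniformly.*

(a) *$1/n\le s_1\le s_2\le\cdots$. For $z_j\in J_\varepsilon$, $u_j=z_j+O(e_n)$ and $ns_j=1/g(z_j)+O(e_n)$.*

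(b) *If $u_i,u_j\in J_{\varepsilon/2}$ and $|u_j-u_i|\le Mh$, then $\xi_j-\xi_i=O(h)$ and $s_j-s_i=O(h^\beta/n)$.*

(c) *For matched $t$ and $\tau$,*

$$\frac{\sqrt{g(t)}}{q(t)}\big(\widehat q_n^*(t)-\bar q_n(t)\big)=-\frac{E_n(\tau)}{\sqrt{g(\tau)}}+o(a_n).$$

*Consequently* (1.2) *holds with $\widehat q_n^*$ in place of $\widehat q_n$.*

(d) *On $J$, $\widehat q_n=\widehat Q_nR_n+O(1)$. If $K'$ has bounded variation, then $\widehat q_n=\widehat q_n^*+\widehat Q_nR_n+O(1/k)$.*

Part (c) is the usual inversion of an empirical increment law, as in Deheuvels and Mason (1992). We include it for completeness.

PROOF. (a) Let $n_j=\#\{i\le n:T_i\ge\xi_j\}$, and let $m_j$ count the censored observations between $\xi_j$ and $\xi_{j+1}$. The product-limit formula gives

$$s_j=\frac{1-u_{j-1}}{n_j},\qquad\frac{s_{j+1}}{s_j}=\frac{n_j-1}{n_{j+1}}=1+\frac{m_j}{n_{j+1}}.\tag{2.9}$$

Now use (2.6).

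(b) By (a), $dU_n=(1/g+O(e_n))\,dA_n$ on $J_\varepsilon$. The function $1/g$ is monotone and continuous. Integration by parts and (2.7) therefore give, for $|v-\tau|\le(M+1)h$,

$$U_n(v)-U_n(\tau)=v-\tau+\frac{\alpha_n(v)-\alpha_n(\tau)}{g(\tau)}+o(ha_n)=v-\tau+O(ha_n).\tag{2.10}$$

Since $U_n$ is monotone, $|u_j-u_i|\le Mh$ forces $|z_j-z_i|\le(M+1)h$. Hence $\xi_j-\xi_i=O(h)$ and $H(\xi_j)-H(\xi_i)=O(h^\beta)$. By (2.7), there are $O(nh^\beta)$ observations between $\xi_i$ and $\xi_j$. The numbers at risk are of order $n$, so (2.9) gives $s_j/s_i=1+O(h^\beta)$.

(c) Summation by parts, the substitution $v=\tau+hx$ and (2.10) yield

$$\widehat q_n^*(t)=\frac1h\int_{J_\varepsilon}K\Big(\frac{U_n(v)-t}h\Big)q(v)\,dv=\int_{-2}^2K\big(x+w(x)\big)q(\tau+hx)\,dx,$$

where

$$w(x)=\frac{\alpha_n(\tau+hx)-\alpha_n(\tau)}{hg(\tau)}+o(a_n)=O(a_n).$$

The remainder $K(x+w)-K(x)-K'(x)w$ is $o(a_n)$, except within $O(a_n)$ of $\pm1$, where it is $O(a_n)$. Thus

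$$\widehat q_n^*(t)=\bar q_n(\tau)+q(\tau)\int K'w+o(a_n)=\bar q_n(\tau)-\frac{q(\tau)}{g(\tau)}E_n(\tau)+o(a_n).$$

Since $t-\tau=O(e_n)$ and the $\bar q_n$ are uniformly Lipschitz, the expansion follows. Every $t\in J$ is matched with $F(\widehat Q_n(t))$, and every $\tau$ in a compact interval interior to $J$ is matched with $U_n(\tau)$. So (2.8) gives the law for $\widehat q_n^*$.

(d) Replace $\xi_j$ by $\xi_j-\widehat Q_n(t)$ in both estimators. This leaves $\widehat q_n^*(t)$ unchanged, because $\int K'=0$, and subtracts $\widehat Q_n(t)R_n(t)$ from $\widehat q_n(t)$. By (b), the new coefficients that contribute are $O(h)$. Hence the new sum is $O(1)$. If $K'$ has bounded variation, it differs from the integral by $O(h^{-2}\cdot h\cdot n^{-1})=O(1/k)$. □

For $t\in J$, the *mesh at $t$* has nodes $y_j=(u_j-t)/h$ and steps $d_j=s_j/h$. On any fixed bounded interval, Lemma 2.4 shows that

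$$d_j=\frac{1+o(1)}{kg(t)},\qquad d_j\text{ is nondecreasing},\qquad\max d_j-\min d_j=O(h^\beta/k).\tag{2.11}$$

For $\beta=1$ the last bound is $O(1/n)$. Also

$$-hR_n(t+hx)=\sum_jd_jK'(y_j-x).\tag{2.12}$$

When applying Lemma 2.1 we relabel the relevant nodes as $y_0,\dots,y_N$. For $K\in C^\infty(\mathbb R)$, that lemma and Poisson summation give, uniformly on $J$,

$$h|R_n(t)|\le\sum_{m\ne0}|\omega_m\widehat K(\omega_m)|+O(h^\beta/k),\qquad\omega_m=2\pi m/d_1.\tag{2.13}$$

PROOF OF THEOREM 2.2. (i) We use the infinite convolution of Ingham (1934). By (2.3) and Cauchy condensation, $\sum_j1/k_{2^j}<\infty$. We can therefore choose $\ell_j>0$ with $\sum_j\ell_j=\frac12$ and $\ell_jk_{2^j}\to\infty$. Let $\varrho$ be the density of a sum of independent variables uniform on $[-\ell_j,\ell_j]$, $j\ge1$. It is even, infinitely differentiable and supported in $[-\frac12,\frac12]$, and

$$|\widehat\varrho(\omega)|\le\prod_j\min\big(1,|\ell_j\omega|^{-1}\big).$$

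Fix $c>0$, and take $j_0\ge3$ with $c\ell_jk_{2^j}\ge2$ for $j>j_0$. If $|\omega|\ge ck_n$, every factor with $j>j_0$ and $2^j\le n$ is at most $\frac12$. Using the first three factors as well, we get

$$|\widehat\varrho(\omega)|\le C_c\,n^{-1}|\omega|^{-3},\qquad|\omega|\ge ck_n.\tag{2.14}$$

Let $K=\varrho*K_0$, where $K_0$ is an even polynomial restricted to $[-\frac12,\frac12]$, with integral 1. A constant $K_0$ gives $K\ge0$. The even moments of $K$ are related to those of $K_0$ by an invertible triangular system, so any even order can also be obtained.

The bound (2.14) passes to $\widehat K$. For $\beta=1$, (2.13) then gives $hR_n=O(1/n)$, that is, $R_n=O(1/k)$. Parts (c) and (d) of Lemma 2.4 prove (i).

(ii) Clearly $\sup_J|\widehat q_n|=O(1/h)=o(n)$, so the limit superior in (2.4) is at most 1. Suppose that, for one of the outcomes under consideration, $\sup_J|\widehat q_n|=O(n^{1-\eta})$ with $0<\eta<\frac14$. We shall deduce (2.3).

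Choose $t_0$ interior to $J$ with $Q(t_0)\ne0$. By Lemma 2.4(d), $R_n=O(n^{1-\eta})$ near $t_0$. In the mesh at $t_0$, let $y_{j_0}$ be the first nonnegative node and put $d=d_{j_0}$. Define

$$\Phi(y)=\int_0^dK'(y-x)e^{2\pi\mathrm ix/d}dx=e^{2\pi\mathrm iy/d}\int_{y-d}^yK'(x)e^{-2\pi\mathrm ix/d}dx.$$

Since $hd=O(1/n)$, (2.12) gives

$$\sum_jd_j\Phi(y_j)=-h\int_0^dR_n(t_0+hx)e^{2\pi\mathrm ix/d}dx=O(n^{-\eta}).\tag{2.15}$$

The function $\Phi$ is $O(d)$, vanishes outside $[-2,2]$ and has Lipschitz constant at most $(2+2\pi)\sup|K'|$. There are $O(k)$ nodes in $[-3,3]$. By (2.11), they satisfy $d_j=d+O(1/n)$ and $y_j=y_{j_0}+(j-j_0)d+O(h)$. Therefore

$$\sum_jd_j\Phi(y_j)=d\sum_{m\in\mathbb Z}\Phi(y_{j_0}+md)+O(h)=2\pi\mathrm i\,e^{2\pi\mathrm iy_{j_0}/d}\,\widehat K(2\pi/d)+O(h).$$

Comparison with (2.15) shows that $\widehat K(2\pi/d)=O(n^{-\eta}+h)$.

By Lemma 2.4(a), $1/d=k_ng(t_0)+O(k_ne_n)$. By (1.3), $0\le k_{n+1}-k_n\le h_n\le k_ne_n$. Since $\widehat K$ is Lipschitz,

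$$\widehat K\big(2\pi g(t_0)x\big)=O(n^{-\eta}+k_ne_n),\qquad k_n\le x\le k_{n+1}.$$

The left side is also $O(1/k_n)$, because $K$ has bounded variation. As $\min(k_ne_n,1/k_n)\le e_n^{1/2}=O(n^{-\eta})$, we conclude that

$$\sup_{k_n\le x\le k_{n+1}}\big|\widehat K\big(2\pi g(t_0)x\big)\big|=O(n^{-\eta}).\tag{2.16}$$

By Theorem XII of Paley and Wiener (1934), a nonzero $K\in L^2$ that vanishes on a half-line satisfies

$$\int\frac{\big|\log|\widehat K(\omega)|\big|}{1+\omega^2}\,d\omega<\infty.$$

With (2.16), this gives $\sum_n(\log n)(1/k_n-1/k_{n+1})<\infty$. Finally, $\log n\ge\sum_{m=2}^n1/m$. Interchanging the sums yields $\sum_m1/(mk_m)<\infty$, which is (2.3). □

PROOF OF THEOREM 2.3. Condition (2.5) is equivalent to

$$h^{\beta-1}/k=o(a_n).\tag{2.17}$$

If it holds, then $k\ge h^{-(1-\beta)}$ eventually. For $K\in C^\infty(\mathbb R)$, the series in (2.13) decreases faster than every power of $1/k$, so it is $O(h/k)$. Thus $R_n=o(a_n)$, and Lemma 2.4 gives (1.2).

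Conversely, suppose that some kernel satisfies (1.2) throughout $\mathcal M_\beta$. Fix $t_0$ interior to $J$. Take $F$ uniform on $[0,1]$ and $G(x)=\min\{1,(x-t_0)_+^\beta\}$. Adding a constant $B$ to all $X_i$ and $Y_i$ preserves $q$, $g$, $\bar q_n$ and membership in $\mathcal M_\beta$, and it changes $\widehat q_n$ into $\widehat q_n+BR_n$. Applying (1.2) for $B=0,1,2,\dots$, we get

$$\sup_J|R_n|=o(a_n)\quad\text{a.s.}\tag{2.18}$$

Consider the mesh at $t=U_n(t_0)$ on a fixed bounded interval. By (2.10), $\xi_j=t_0+hy_j+o(h)$. By (2.7), the number of censored observations before $\xi_j$ is

$$n(1-t_0)h^\beta\{(y_j)_+^\beta+o(1)\}.$$

The numbers at risk are $n(1-t_0)(1+o(1))$, so (2.9) gives

$$kd_j=1+h^\beta\{(y_j)_+^\beta+o(1)\}.$$

Hence the measures with masses $kh^{-\beta}(d_{j+1}-d_j)$ at the nodes $y_j$ converge vaguely to $\mu(dy)=\beta y^{\beta-1}I_{(y>0)}dy$.

For $x>1$,

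$$\int K'(y-x)\,\mu(dy)=\beta(1-\beta)\int K(y)(x+y)^{\beta-2}dy,\tag{2.19}$$

and this is nonzero for large $x$. So there is a compactly supported $\chi\in C^\infty$ such that $\phi=K'*\chi$ has $\int\phi\,d\mu\ne0$.

Apply (2.1) and (2.2) to $\phi(\cdot-\theta d_1)$ and average over $\theta\in[0,1]$. The lattice sum averages to $\int\phi=0$. By (2.12), we obtain

$$h\int_0^1\!\!\int R_n\big(t+h(x+\theta d_1)\big)\chi(x)\,dx\,d\theta=\frac{h^\beta}{2k}\Big(\int\phi\,d\mu+o(1)\Big).$$

Thus $\sup_J|R_n|\ge c\,h^{\beta-1}/k$ eventually, for some $c>0$. Together with (2.18), this proves (2.17). □

REMARK. Both obstructions arise because $\widehat q_n$ is not invariant under translation of the data. By Lemma 2.4, the recentered sum $\widehat q_n-\widehat Q_nR_n$ obeys the law under (1.3) alone, in every $\mathcal M_\beta$, whenever $K'$ has bounded variation.

## 3. Exact asymptotics for the classical kernels

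For real $p\ge1$, let $K_p(x)=c_p(1-x^2)_+^p$, normalized to have integral 1. Define

$$\Psi_p(\theta)=2\sum_{m\ge1}\frac{\cos(2\pi m\theta-\pi p/2)}{(2\pi m)^p},\qquad\gamma_p=2^pc_p\Gamma(p+1),\qquad\Omega_p=\gamma_p\big(\sup\Psi_p-\inf\Psi_p\big).$$

For integer $p$, $-p!\,\Psi_p$ is the periodic Bernoulli function. For the Epanechnikov, biweight and triweight kernels this gives $\Omega_1=3/2$, $\Omega_2=15/16$ and $\Omega_3=35\sqrt3/72$. Put

$$b_n=\frac1{n^ph_n^{p+1}},\qquad v(t)=\frac{Q(t)}{q(t)g(t)^{p-1/2}},\qquad V=\sup_J|v|>0.$$

**THEOREM 3.1.** *Assume* (1.3). *Let $K=K_p$ and $(F,G)\in\mathcal M_1$, and suppose that $g'\le-c<0$ almost everywhere on $J_\varepsilon$. Then*

$$\lim_{n\to\infty}\frac{D_n}{\sigma a_n+\Omega_pVb_n}=1\quad\text{a.s.}\tag{3.1}$$

*In particular,* (1.2) *holds if and only if $n^{2p-1}h_n^{2p+1}\log h_n^{-1}\to\infty$, and $\widehat q_n\to q$ uniformly on $J$ a.s. if and only if $n^ph_n^{p+1}\to\infty$.*

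The proof needs two lemmas. The first carries the Euler–Maclaurin formula with an algebraic endpoint singularity [Navot (1961)] over to the Kaplan–Meier mesh. Let $\nu_n$ be the piecewise linear function with $\nu_n(u_j)=j$.

**LEMMA 3.2.** *For $K=K_p$ and $(F,G)\in\mathcal M_1$, uniformly on $J$,*

$$R_n(t)=\frac{\gamma_pb_n}{g(t)^p}\,W_n(t)+o(b_n)+O(1/k),\qquad W_n(t)=\Psi_p\big(\nu_n(t+h)\big)-\Psi_p\big(-\nu_n(t-h)\big).$$

PROOF. Write $p=l+\lambda$, with $l$ an integer and $0\le\lambda<1$. Take the nodes of the mesh at $t$ that cover $[-2,2]$, and put $d=d_1$ and $\nu(y)=\nu_n(t+hy)$. We first show that

$$\sum_jd_jK'(y_j)=(-d)^l\int_{[-1,1]}\Psi_l(\nu(y))\,dK^{(l)}(y)+O(1/n).\tag{3.2}$$

For $l=1$, integration by parts in each cell expresses the left side as the integral against $dK'$ of the function equal to

$$y-y_{j-1}=d_j\{\tfrac12-\Psi_1(\nu(y))\}\quad\text{on }(y_{j-1},y_j).$$

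Replace $d_j$ by $d$, at a cost of $O(1/n)$, and use $\int dK'=0$. If $p=1$ and a node falls on $\pm1$, our convention for $K'$ agrees with $\Psi_1(0)=0$, so (3.2) still holds.

For $l\ge2$, Lemma 2.1 reduces the sum to a lattice sum, with error $O(1/n)$. By the Euler–Maclaurin formula, the lattice sum equals the main term of (3.2) with $(y-y_0)/d$ in place of $\nu(y)$. By (2.11), these two arguments differ by an integer plus $O(k^2/n)$. Since $\Psi_l$ is Lipschitz and $d^l=O(k^{-2})$, (3.2) follows.

On $(-1,1)$, $K^{(l)}$ is $(1-y^2)^\lambda$ times a polynomial. Both $K^{(l)}$ and $\Psi_l$ have the parity of $l$, and

$$K^{(l)}(y)\sim\frac{\gamma_p}{\Gamma(\lambda+1)}(1+y)^\lambda,\qquad y\downarrow-1.$$

The function $\Psi_l\circ\nu$ has mean zero on each cell, so it has a primitive that is $O(d)$. We claim that the main term of (3.2) equals

$$\gamma_pd^p\{\Psi_p(-\nu(-1))-\Psi_p(\nu(1))+o(1)\}.\tag{3.3}$$

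If $\lambda=0$, the atoms of $dK^{(l)}$ at $\pm1$ give (3.3), and the rest of the integral is $O(d)$ by partial integration.

Let $\lambda>0$ and fix $B>1$. Partial integration shows that the range $|y|\le1-Bd$ contributes $O(d^\lambda B^{\lambda-1})$ to the integral. For $y=-1+xd$ with $0\le x\le B$, we have $\nu(y)=\nu(-1)+x+o(1)$. This range therefore contributes

$$\frac{\gamma_pd^\lambda}{\Gamma(\lambda)}\Big\{\int_0^B\Psi_l(\nu(-1)+x)\,x^{\lambda-1}dx+o(1)\Big\}.$$

(For $l=1$, the jumps of $\Psi_1$ affect only a set of $x$ of measure $o(1)$.) As $B\to\infty$,

$$\int_0^B\Psi_l(\theta+x)\,x^{\lambda-1}dx\to(-1)^l\Gamma(\lambda)\Psi_p(-\theta).$$

The convergence is uniform in $\theta$ by partial integration. The limit is identified by its Fourier coefficients, using $\int_0^\infty e^{-2\pi\mathrm imx}x^{\lambda-1}dx=\Gamma(\lambda)(2\pi\mathrm im)^{-\lambda}$. The endpoint $+1$ is symmetric. Letting $n\to\infty$ and then $B\to\infty$ proves (3.3).

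The lemma now follows from (2.11) and (2.12). □

The second lemma is the standard Poissonization lower bound [cf. Deheuvels and Mason (1992)], applied to sets that vary with $n$.

**LEMMA 3.3.** *Let $S_n\subset J$ be nonrandom Borel sets whose Lebesgue measures have a positive limit inferior. Then*

$$\liminf_{n\to\infty}\ \sup_{\tau\in S_n}\frac{|E_n(\tau)|}{a_n\sqrt{g(\tau)}}\ge\sigma\quad\text{a.s.}$$

PROOF. For some $c>0$, choose at least $c/h$ points of $S_n$ that are $2h$-separated. Replace $n\,dA_n$ by a Poisson process of intensity $n\,dA$. The values of $E_n$ at the chosen points become independent. For fixed real $\theta$, uniformly in $\tau$,

$$\log\mathrm E\,e^{\theta ka_nE_n(\tau)}=k\int\big(e^{\theta a_nK(x)}-1-\theta a_nK(x)\big)g(\tau+hx)\,dx=\Big(\frac{\theta^2\sigma^2g(\tau)}4+o(1)\Big)\log h^{-1}.$$

Fix $0<\eta<1$. The Gärtner–Ellis theorem, applied along convergent sequences of $\tau$, shows that $E_n(\tau)>(1-\eta)\sigma a_n\sqrt{g(\tau)}$ has probability $h^{(1-\eta)^2+o(1)}\ge h^{1-\eta}$, uniformly in $\tau$.

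Conditioning on a total of $n$ points increases probabilities by a factor of at most $C\sqrt n$. For the original sample, the probability that this inequality fails at all chosen points is thus at most $C\sqrt n\exp(-ch^{-\eta})$. This is summable by (1.3). □

PROOF OF THEOREM 3.1. By Lemmas 2.4 and 3.2, for matched $t$ and $\tau$,

$$\frac{\sqrt{g(t)}}{q(t)}\big(\widehat q_n(t)-\bar q_n(t)\big)=-\frac{E_n(\tau)}{\sqrt{g(\tau)}}+\gamma_pb_nv(t)W_n(t)+o(a_n+b_n).\tag{3.4}$$

With (2.8), this gives the upper bound in (3.1). For the lower bound we must make both terms nearly extreme at one point, and with the same sign.

Fix a small rational $\eta>0$. Choose a compact interval $I$ of positive length, interior to $J$, with $|v|>V-\eta$ on a neighborhood of $I$. Choose $\theta_1$, $\theta_2$ and $0<\zeta<\eta$ such that

$$\gamma_p\{\Psi_p(\theta_1')-\Psi_p(\theta_2')\}>\Omega_p-\eta\quad\text{whenever }|\theta_i'-\theta_i|\le3\zeta,\ i=1,2.$$

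Put $\Lambda_n(t)=\nu_n(t+h)-\nu_n(t-h)$ and $\bar\Lambda_n(t)=n\int_{t-h}^{t+h}g$. Lemma 2.4 and the hypothesis on $g$ give

$$\Lambda_n=\bar\Lambda_n+O(ke_n),\qquad\Lambda_n'=O(k)\ \text{a.e.},\qquad ck\le-\bar\Lambda_n'\le Ck.\tag{3.5}$$

Call $t$ *resonant* if $\Lambda_n(t)$ is within $2\zeta$ of $\theta_1+\theta_2$ modulo 1. By moving a resonant $t$ through a distance $O(1/n)$, we can make $\nu_n(t+h)$ congruent to either one of $\theta_1,\theta_2$. This changes $\Lambda_n$ by $O(h)$, so $-\nu_n(t-h)$ is then within $3\zeta$ of the other one modulo 1. Thus $\gamma_pW_n$ can be given either sign, with modulus above $\Omega_p-\eta$. A point $\tau$ matched with $t$ remains matched, after enlarging $M$. So (3.4) gives

$$D_n\ge\frac{|E_n(\tau)|}{\sqrt{g(\tau)}}+(\Omega_p-\eta)(V-\eta)b_n-o(a_n+b_n)\tag{3.6}$$

whenever $\tau$ is matched with a resonant point within $o(1)$ of $I$.

Let $S_n$ be the set of $\tau\in I$ for which $\bar\Lambda_n(\tau)$ is within $\zeta$ of $\theta_1+\theta_2$ modulo 1. By (3.5), Lemma 3.3 applies to these sets. Fix an outcome for which its conclusion holds for every rational $\eta$.

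It suffices to consider subsequences along which $b_n/a_n$ has a limit in $[0,\infty]$. If the limit is 0, use (3.4) and (2.8). If it is $\infty$, use (3.6); resonant points exist because $\Lambda_n$ is continuous and varies by an amount of order $k$ on $I$. Otherwise

$$h\asymp(n^{2p-1}\log n)^{-1/(2p+1)},$$

and we distinguish two cases.

*Case $p<\frac32$.* Here $e_n=o(h)$ and $kh\to\infty$. By (2.8), choose $\tau_0\in I$ with $|E_n(\tau_0)|\ge(\sigma-\eta)a_n\sqrt{g(\tau_0)}$. By (3.5), the decrease of $\Lambda_n$ on $[U_n(\tau_0),U_n(\tau_0)+\zeta h]$ tends to infinity, so this interval contains a resonant point. By (2.10), that point is matched with some $\tau$ within $2\zeta h$ of $\tau_0$. Since $K'$ has bounded variation, integration by parts and (2.7) give

$$|E_n(\tau)-E_n(\tau_0)|\le Ca_n\int\Big|K'\Big(x-\frac{\tau-\tau_0}h\Big)-K'(x)\Big|dx\le C'\eta a_n,$$

where $C'$ does not depend on $\eta$.

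*Case $p\ge\frac32$.* Here $h=O(n^{-1/2}(\log n)^{-1/4})$, so $ke_n\to0$. By Lemma 3.3, choose $\tau\in S_n$ with $|E_n(\tau)|\ge(\sigma-\eta)a_n\sqrt{g(\tau)}$. The matched point $t=U_n(\tau)=\tau+O(e_n)$ satisfies $\Lambda_n(t)=\bar\Lambda_n(\tau)+o(1)$ by (3.5). It is therefore resonant.

In both cases the first term on the right of (3.6) is at least $(\sigma-O(\eta))a_n$. Letting $\eta\downarrow0$ proves (3.1). The last assertions follow from $(a_n/b_n)^2=n^{2p-1}h^{2p+1}\log h^{-1}$ and the uniform convergence of $\bar q_n$ to $q$. □

REMARK. Let $F$ and $G$ be exponential, $K=K_{5/4}$ and $h_n=n^{-9/20}$. All hypotheses of Theorem 2.3 in Xiang (1994) are satisfied. Since $9/20>3/7=(2p-1)/(2p+1)$, Theorem 3.1 shows that the limit in his (2.30) is $+\infty$.

REMARK. The hypothesis on $g'$ cannot simply be dropped. Without censoring, $\Lambda_n\equiv2nh_n$. For the biweight kernel, $W_n$ then tends to 0 uniformly along any subsequence on which $2nh_n$ approaches the integers, because $\Psi_2$ is even. It is censoring that makes the phases at the two ends of the window run through all combinations, and so produces the single constant $\Omega_p$.

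## 4. Higher derivatives of the quantile function

For $r\ge2$ and a kernel $K\in C^r(\mathbb R)$, the sum estimator of $Q^{(r)}$ and its centering are

$$\widehat q_{n,r}(t)=\frac{(-1)^r}{h^{r+1}}\sum_j\xi_js_jK^{(r)}\Big(\frac{u_j-t}h\Big),\qquad\bar q_{n,r}(t)=\frac{(-1)^r}{h^{r+1}}\int_0^1Q(u)K^{(r)}\Big(\frac{u-t}h\Big)du.$$

The bandwidth conditions do not depend on $r$.

**COROLLARY 4.1.** *For kernels in $C^r(\mathbb R)$, the assertions of Theorems 2.2 and 2.3 about* (1.2) *hold for the law*

$$\lim_{n\to\infty}\frac{h_n^{r-1}}{a_n}\sup_{t\in J}\frac{\sqrt{g(t)}\,|\widehat q_{n,r}(t)-\bar q_{n,r}(t)|}{q(t)}=\Big(2\int[K^{(r-1)}]^2\Big)^{1/2}\quad\text{a.s.},$$

*and Theorem 2.2*(ii) *holds for $h_n^{r-1}\widehat q_{n,r}$. In Theorem 2.2*(i)*, one kernel serves for all $r$.*

PROOF. The functions $h^{r-1}\widehat q_{n,r}$ and $h^{r-1}\bar q_{n,r}$ are $\widehat q_n$ and $\bar q_n$ with $K$ replaced by the nonzero function $L=(-1)^{r-1}K^{(r-1)}$. The estimates of Section 2 do not use symmetry. They use $\int K=1$ only to ensure that $K\ne0$ and that (2.19) is nonzero for large $x$. For $L$, partial integration shows that (2.19) is asymptotic to a nonzero multiple of $x^{\beta-1-r}$. Finally, retaining $r+2$ factors instead of three in the derivation of (2.14) gives the same bound for $\widehat L$. □
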